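# Sample Complexity of Contractive Stochastic Nash Games: A Dead-Zone Best-Response Scheme and a Polynomial Lower Bound for Scalar Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player stochastic Nash games with smooth, strongly convex player problems and gradient noise of variance at most $\nu^2$ per player. The best-response map contracts by a fixed factor in a known weighted maximum norm, with weights in $[1,e^{\chi}]$. We ask how many samples are needed to bring every player within $\epsilon$ of its best response, when samples may be shared and reused without limit and $\epsilon/\nu$ is at most a small constant. (i) A dead-zone best-response scheme needs $\tilde O((1+\chi)\nu^2/\epsilon^2)$ samples. For scalar strategies, $\tilde O(\sqrt N\,\nu^2/\epsilon^2)$ also suffice. (ii) Every scheme needs $\tilde\Omega(\min\{1+\chi,N^{1/3}\}\,\nu^2/\epsilon^2)$ samples, so the first bound is optimal up to logarithms when $\chi\le N^{1/3}$. The hard games are acyclic and infinitely differentiable. They have scalar strategies in intervals of length at most $N^2\epsilon$, and a random vector of exponential dimension. (iii) The dependence on $N$ therefore has a threshold. It is polylogarithmic if the total influence of rivals on each player is at most a constant below one. It can be polynomial for any constant above one, even if the influence matrix has spectral radius zero.

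## I. Introduction

Best-response schemes are a standard way to compute equilibria under uncertainty. The players observe scenarios, estimate their best responses, move, and repeat. When scenarios are data, they are the scarce resource, and one would like to know how many an equilibrium requires.

Consider a game in which player $i\in\{1,\dots,N\}$ solves
$$
\min_{x_i\in\mathcal R_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E[\psi_i(x_i,x_{-i};\xi)],
$$
and denote the minimizer by $\hat x_i(x)$. We call $x$ an *$\epsilon$-equilibrium* if
$$
\|x_i-\hat x_i(x)\|\le\epsilon\qquad\text{for every } i. \tag{1}
$$
In the games used for our main lower bound, (1) says exactly that no player can gain more than $\epsilon^2/2$ by deviating.

A *scheme* knows everything about the game except the law of $\xi$. It receives independent copies of $\xi$, which all players share. It may perform any randomized computation, including evaluating every sampled cost at every profile. It must return an $\epsilon$-equilibrium with probability at least $2/3$.

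Lei and Shanbhag [1] consider games whose best-response map is contractive, which holds when a matrix $\Gamma$ of cross-effects has spectral radius $\rho(\Gamma)<1$. Their sample bound is proved under the stronger condition $\|\Gamma\|<1$. Our aim is to determine what contraction alone guarantees statistically.

One shared batch, of size polylogarithmic in $N$, suffices to *test* a given profile. We show that *finding* an $\epsilon$-equilibrium can take polynomially many samples. This happens even when each player chooses a single number and exact best response terminates in finitely many steps.

**Prior research.** Three lines of work are relevant.

(i) *Stochastic Nash games.* The contraction condition is due to Facchinei and Pang [2]. Sampled best-response schemes are analyzed in [1], [3] and, for nonsmooth games, in [4]. The bound in [1, Sec. IV] is slightly above $N/\epsilon^2$ samples per player. It controls the distance to the equilibrium, which is a more demanding criterion than (1). Uniform convergence bounds for finite games appear in [5]. These results are upper bounds.

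(ii) *Reuse of samples.* Differential privacy allows $q$ adaptively chosen expectations to be estimated from about $\sqrt q$ samples [6]–[9]. Better bounds hold for analysts with contractive dynamics [10].

(iii) *Limits of reuse.* The attacks of Hardt and Ullman [12] and Steinke and Ullman [13] use fingerprinting codes [11] to identify the samples in use and disable them. We borrow this plan. Their analyst, however, holds secret information and makes discrete decisions. Elder [14] removes the secrets and treats a restricted family of estimators. Nissim, Stemmer and Tsfadia [15] remove them under cryptographic assumptions, against efficient estimators. These attacks do not apply to a smooth game with known cost functions. There, a scheme can inspect all continuations in advance and can choose strategies that lie between discrete histories.

**Novelty and Contributions.**

(i) *Dead-zone best response.* In Section II, a player moves only when its estimated best response is farther away than a slowly growing tolerance. With a constant batch size, this gives the two upper bounds in the abstract (Th. 1).

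(ii) *A smooth game that traces its samples.* Section III contains the main construction. Every scenario carries a hidden share of a fingerprinting code and votes on which scenarios have been used. The equilibrium conditions force the outcome of the vote into the strategy profile. The next stage depends on the past only through this short list of numbers, which makes smooth interpolation harmless (Prop. 2).

(iii) *Lower bounds.* Section IV proves the lower bound (Th. 2) and the threshold at total influence one (Cor. 1). It also gives polynomial lower bounds for strongly monotone games when accuracy is measured against each player's own noise bound (Cor. 2), and for mixed equilibria of acyclic two-action games (Cor. 3).

**Notation.** We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\Gamma\|_\infty$ is the largest row sum. Vector inequalities hold componentwise. With $D$ bounding the diameters of the strategy sets, $\Lambda\triangleq\ln(3ND/\epsilon)$, and a tilde hides powers of $\Lambda$. A game is *acyclic* if its players can be assigned levels so that each cost depends only on the player's own strategy and on strategies at lower levels.

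## II. Dead-Zone Best Response

### A. Assumptions and algorithm

**Assumption 1.** The following hold for every player $i$.

(a) $\mathcal R_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex, with diameter at most $D$.

(b) $f_i(\cdot,x_{-i})$ is $1$-strongly convex and has an $\ell$-Lipschitz gradient.

(c) For a nonnegative matrix $\Gamma$ with zero diagonal,
$$\|\nabla_{x_i}f_i(x_i,x_{-i})-\nabla_{x_i}f_i(x_i,x'_{-i})\|\le\sum_j\Gamma_{ij}\|x_j-x_j'\|.$$

(d) At every profile, $\nabla_{x_i}\psi_i(x;\xi)$ has mean $\nabla_{x_i}f_i(x)$ and mean-squared error at most $\nu^2$.

**Assumption 2.** There are $a\in(0,1)$ and a known vector $v\in[1,e^\chi]^N$ with $\Gamma v\le av$.

Adding the optimality conditions of two best responses gives
$$
\|\hat x_i(x)-\hat x_i(x')\|\le\sum_j\Gamma_{ij}\|x_j-x'_j\|. \tag{2}
$$
In this normalization, the proximal matrix of [1], [2] is $(\mu I+\Gamma)/(1+\mu)$. Its spectral radius is below one exactly when $\rho(\Gamma)<1$. In that case Assumption 2 holds for every $a\in(\rho(\Gamma),1)$, with
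$$
v=\sum_{k\ge0}(\Gamma/a)^k\mathbf 1. \tag{3}
$$

Let $\epsilon\le\min\{\nu,D\}$ and define
$$
J\triangleq1+\left\lceil\frac{\ln\big(2D/((1-a)\epsilon)\big)}{\ln(1/a)}\right\rceil,\quad
\delta\triangleq\frac{\epsilon}{4J},\quad
k_i\triangleq\left\lfloor\frac{\ln v_i}{\ln(1/a)}\right\rfloor,\quad
K\triangleq J+\max_ik_i .
$$

> **Algorithm 1 (Dead-zone best response).** Choose a feasible $x_0$. For $k=0,\dots,K-1$, each player $i$ with $k_i\le k<k_i+J$ does the following.
>
> (1) Compute an estimate $y_{i,k}\in\mathcal R_i$ of $\hat x_i(x_k)$.
>
> (2) Let $x_{i,k+1}$ be the projection of $x_{i,k}$ onto the ball with center $y_{i,k}$ and radius $(2(k-k_i)+1)\delta$.
>
> All other players keep their strategies. Return $x_K$.

Each new strategy lies on the segment from $x_{i,k}$ to $y_{i,k}$, so it is feasible.

### B. Convergence analysis

The dead zone prevents estimation errors from being amplified by other players.

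**Proposition 1.** Let Assumptions 1 and 2 hold. If every estimate in Algorithm 1 has error at most $\delta$, then $x_K$ is an $\epsilon$-equilibrium.

**Proof.** Put $e_{i,k}=Dv_ia^k$ and $r_{i,k}=\|x_{i,k}-\hat x_i(x_k)\|$. We show by induction on $k$ that
$$
r_{i,k}\le2(k-k_i)\delta+e_{i,k}\qquad\text{whenever }k_i\le k\le k_i+J. \tag{4}
$$
For $k=k_i$, this holds because $e_{i,k_i}\ge D$.

Suppose (4) holds at time $k$. An active player moves by
$$
\big(\|x_{i,k}-y_{i,k}\|-(2(k-k_i)+1)\delta\big)_+\le e_{i,k},
$$
and the others do not move. By (2) and Assumption 2, the best response of any player $i$ changes by at most $e_{i,k+1}$. An active player ends within $2(k+1-k_i)\delta$ of $\hat x_i(x_k)$. This gives (4) at time $k+1$.

After time $k_i+J$, player $i$ is fixed and only its best response moves. Since $v_ia^{k_i+1}<1$,
$$
r_{i,K}\le2J\delta+\sum_{k\ge k_i+J}e_{i,k}\le\frac\epsilon2+\frac{Da^{J-1}}{1-a}\le\epsilon.\qquad\Box
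$$

### C. Iteration and sample complexity

We use the following case of [8, Cor. 1.3]. Given $O(\sqrt q)$ independent samples, a mechanism can answer $q$ adaptively chosen queries for expectations of $[0,1]$-valued functions so that, with probability at least $2/3$, every answer has error at most $1/5$.

**Theorem 1 (Upper bounds).** Let Assumptions 1 and 2 hold and let $\epsilon\le\min\{\nu,D\}$. Algorithm 1 takes $O(\chi+\Lambda)$ iterations. It can be implemented to return an $\epsilon$-equilibrium with probability at least $2/3$ using

(i) $O((\chi+\Lambda)\Lambda^4\nu^2/\epsilon^2)$ samples; or

(ii) $O(\sqrt N\Lambda^3\nu^2/\epsilon^2)$ samples, if all strategies are scalar.

The implied constants depend only on $a$ and $\ell$.

**Proof.** We have $J=O(\Lambda)$ and $K=O(\chi+\Lambda)$. There are $NJ$ estimates to compute.

(i) Fix $x_{-i}$ and run projected stochastic gradient descent with step $\ell^{-2}$ and batch size $b=\lceil72\nu^2/(\ell^2\delta^2)\rceil$. As in [1, Lemma 2], nonexpansiveness of the projection shows that the mean-squared error $E_t$ satisfies
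$$E_{t+1}\le(1-\ell^{-2})E_t+\nu^2/(\ell^4b).$$
After $\lceil\ell^2\ln(72D^2/\delta^2)\rceil$ steps, $E_t\le\delta^2/36$. The error is then at most $\delta/3$ with probability at least $3/4$.

Following [18], repeat this $O(\ln(3NJ))$ times and return a run that is within $2\delta/3$ of a majority of the runs. The result has error at most $\delta$ with probability at least $1-1/(3NJ)$.

All active players can use the same $O(\Lambda^4\nu^2/\epsilon^2)$ fresh samples in an iteration. A union bound and Proposition 1 finish the proof.

(ii) Similarly to [9], group the samples into batches of size $\lceil16\nu^2/\delta^2\rceil$, and give the mechanism batches as its data points. To test the sign of a derivative $G=\nabla_{x_i}f_i(y,x_{-i})$, ask for the probability that its batch average is positive and compare the answer with $1/2$. By Chebyshev's inequality, an accurate answer gives the correct sign whenever $|G|\ge\delta/2$.

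By strong convexity, a positive verdict then implies $\hat x_i(x)\le y+\delta/2$, and a negative verdict implies $\hat x_i(x)\ge y-\delta/2$. Bisection therefore finds a $\delta$-accurate best response in $\lceil\log_2(D/\delta)\rceil$ queries. The whole algorithm makes $O(N\Lambda^2)$ queries, so $O(\sqrt N\Lambda)$ batches suffice. $\Box$

## III. A Smooth Game That Traces Its Samples

We now build a system of $O(n^3)$ smooth scalar equations that cannot be solved approximately from $n$ scenarios. This section uses no outside results beyond standard probability inequalities.

### A. Design

Fix an integer $n\ge1$ and set
$$
M=10n,\qquad B=20n,\qquad P=10^8n^2,\qquad T=BP,\qquad u=100\sqrt{T/(9n)}.
$$
There will be $M$ scenarios, called *records*, and $B$ stages. Stage $b$ has $M$ *judges* with strategies $z_b=(z_{b,j})_{j\in[M]}$, followed by $P$ *reporters* with strategies $(y_{b,s})_{s\in[P]}$. All strategies lie in $[-1,1]$. The number of players is
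$$N_0=B(M+P)\le3\cdot10^9n^3.$$

Reporters must announce averages over the records. Judge $(b,j)$ must announce the fraction of records that find the earlier reports too strongly correlated with record $j$. If this fraction is large, record $j$ carries no information about the averages required at stage $b$, apart from its own share of the code.

*Rounding.* Let $\phi:\mathbb R\to[0,1]$ be a fixed $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $s\in[P]$ and $z\in\mathbb R^M$, define
$$
t_s=\frac13+\frac{s}{3P},\qquad A_s(z)=\{j:z_j<t_s\},\qquad
\gamma_s(z)=\prod_{j=1}^M\phi\big(12P|z_j-t_s|\big).
$$
The gate $\gamma_s$ vanishes near every point at which $A_s$ changes. The intervals $|t-t_s|<1/(6P)$ are disjoint, so for every $z$,
$$
\gamma_s(z)=1\quad\text{for all but at most $M$ values of }s. \tag{5}
$$
Staggered thresholds of this kind are familiar from hardness proofs for Nash equilibria [17].

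*The table.* A *cell* is a triple $c=(b,s,A)$ with $b\in[B]$, $s\in[P]$ and $A\subseteq[M]$. Independently for each cell, draw:

- a bias $\theta_c$, uniform on $[-1,1]$;
- given $\theta_c$, independent signs $X_{c,j}\in\{-1,1\}$ with mean $\theta_c$ for $j\in A$, and set $X_{c,j}=0$ for $j\notin A$;
- an owner $o_c$, uniform on $[M]$ and independent of the bias and the signs.

Write
$$Y_c=\frac1M\sum_{j}X_{c,j},\qquad Z_{c,j}=(X_{c,j}-\theta_c)\mathbf 1\{j\in A\}.$$
Record $q\in[M]$ is the vector $\xi^q$ with coordinates
$$
\xi^q_c=X_{c,q},\qquad\xi^q_{c,j}=Z_{c,j}\mathbf 1\{o_c=q\}.
$$
Thus a record contains its own entry in every cell, and all the centered entries of the cells it owns.

*The responses.* A profile $x=(z,y)$ selects the cells $c(b,s)=(b,s,A_s(z_b))$. Define
$$
U_{b,j}(x;\xi)=\sum_{b'<b}\ \sum_{s=1}^P\gamma_s(z_{b'})\,y_{b',s}\,\xi_{c(b',s),j},
$$
$$
h_i(x;\xi)=\begin{cases}
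\gamma_s(z_b)\,\xi_{c(b,s)}&\text{if $i$ is reporter }(b,s),\\[2pt]
\phi\big(U_{b,j}(x;\xi)/u\big)&\text{if $i$ is judge }(b,j).
\end{cases}
$$
These functions do not depend on the table. They are $C^\infty$ in $x$, and $h_i(x;0)=0$. On every record, they take values in $[-1,1]$ and their first partial derivatives on $[-1,1]^{N_0}$ are bounded by a number $L=O(n^2)$. We take $L\ge1$.

Give the judges of stage $b$ level $2b-2$ and its reporters level $2b-1$. Then $h_i$ depends only on players below the level of $i$.

With $\bar h_i(x)=M^{-1}\sum_qh_i(x;\xi^q)$, the task is to find $x\in[-1,1]^{N_0}$ such that
$$
|x_i-\bar h_i(x)|\le1/20\qquad\text{for every }i. \tag{6}
$$

### B. Analysis

Fix $S\subset[M]$ with $|S|=n$ and let $Q=[M]\setminus S$. Call a cell *hidden* if its owner is in $Q$. Let $\mathcal F$ be the $\sigma$-field generated by

- the scheme's random coins;
- all entries $X_{c,j}$ with $j\in S$;
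- the set of hidden cells;
- the owner, bias and entries of every cell that is not hidden.

The records $(\xi^q)_{q\in S}$ are $\mathcal F$-measurable.

**Lemma 1.** Conditionally on $\mathcal F$, the hidden cells are independent, and each has the following properties.

(a) Its owner is uniform on $Q$ and independent of its bias and entries.

(b) For $j\in Q$, $Z_{c,j}$ has mean zero and second moment at most $1$.

(c) The variable $\sum_{j\in S}Z_{c,j}-2\theta_c$ has mean zero and variance at most $3n$.

**Proof.** The cells are independent, and $\mathcal F$ observes a separate function of each one. They therefore remain independent. Whether a cell is hidden depends only on its owner, which gives (a).

Given also $\theta_c$, an unobserved sign still has mean $\theta_c$. This gives (b).

For (c), let $p=|S\cap A|$ and $\sigma=\sum_{j\in S}X_{c,j}$. The posterior law of $(1+\theta_c)/2$ is
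$$\mathrm{Beta}\Big(1+\frac{p+\sigma}2,\ 1+\frac{p-\sigma}2\Big).$$
Hence $\theta_c$ has posterior mean $\sigma/(p+2)$ and variance at most $1/(p+3)$. The variable in (c) equals $\sigma-(p+2)\theta_c$. Its mean is zero and its variance is at most $p+2\le3n$. $\Box$

Part (c) is a Bayesian form of the fingerprinting lemma [13], [16].

Now let $x$ be any $\mathcal F$-measurable profile. Let $H$ be the set of hidden cells among the $T$ cells that $x$ selects. For $c=c(b,s)$, put $w_c=\gamma_s(z_b)y_{b,s}\in[-1,1]$.

For $j\in S$, let $b_j$ be the last stage with $z_{b,j}<2/3$, and set $b_j=1$ if there is none. The objects $H$, $w_c$ and $b_j$ are all $\mathcal F$-measurable. Define
$$
W_j=\sum_{c\in H}w_cZ_{c,j},\qquad
\bar U_j=\frac1{9n}\sum_{q\in Q}U_{b_j,j}(x;\xi^q),\qquad
V_j=\frac1{9n}\sum_{q\in Q}\big(U_{b_j,j}(x;\xi^q)-\bar U_j\big)^2 .
$$
Call $j\in Q$ *framed* if $\max_bU_{b,j}(x;\xi^q)>u$ for more than $n$ indices $q\in Q$.

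**Lemma 2.** Each of the following events has probability at least $0.99$.

(E1) At most $n$ indices are framed.

(E2) For every stage $b$ and every $z\in\mathbb R^M$ with $\min_s|A_s(z)|\ge8n$, the cells $c_s=(b,s,A_s(z))$ satisfy
$$\sum_{s=1}^P\mathbf 1\{o_{c_s}\in Q\}\,\theta_{c_s}Y_{c_s}\ge P/5 .$$

(E3) $\displaystyle\sum_{j\in S}W_j\ge2\sum_{c\in H}w_c\theta_c-10\sqrt{3nT}$.

(E4) $\displaystyle\sum_{j\in S}\sqrt{V_j}\le2nu$.

**Proof.** (E1) Fix $j,q\in Q$. The values $U_{b,j}(x;\xi^q)$ are partial sums of the terms $w_cZ_{c,j}\mathbf 1\{o_c=q\}$, $c\in H$, ordered by stage. By Lemma 1, these terms are conditionally independent and centered, with total variance at most $T/(9n)$.

Kolmogorov's maximal inequality bounds the probability that some partial sum exceeds $u$ by $10^{-4}$. The expected number of pairs $(j,q)$ for which this happens is thus at most $0.0081n^2$. Failure of (E1) requires more than $n^2$ such pairs, so Markov's inequality applies.

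(E2) The sequence $(A_s(z))_s$ is determined by the position of each $z_j$ among the thresholds. There are at most $(P+1)^M$ such sequences. For a fixed stage and a fixed sequence as in (E2), the summands are independent, lie in $[-1,1]$, and have mean
$$\frac9{10}\cdot\frac{|A_s|}{M}\cdot\frac13\ge0.24 .$$
By Hoeffding's inequality and a union bound, (E2) fails with probability at most $B(P+1)^Me^{-P/1250}<0.01$.

(E3) By Lemma 1(c), the difference $\sum_{j\in S}W_j-2\sum_{c\in H}w_c\theta_c$ is conditionally centered with variance at most $3nT$. Apply Chebyshev's inequality.

(E4) Condition on $\mathcal F$ and on all biases and entries. The owners of the hidden cells remain independent and uniform on $Q$. The average $\bar U_j$ is now fixed, and it is the conditional mean of $U_{b_j,j}(x;\xi^q)$ for each $q\in Q$.

Since $|w_cZ_{c,j}|\le2$, each conditional variance is at most $4T/(9n)=(u/50)^2$. Hence $\mathbb E\sqrt{V_j}\le u/50$, and Markov's inequality completes the proof. $\Box$

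The next lemma is deterministic. Accurate reports force the total correlation $\sum_{j\in S}W_j$ to be large, while accurate judgments force it to be small.

**Lemma 3.** If (E1)–(E4) hold, then $x$ does not satisfy (6).

**Proof.** Suppose that it does.

*Step 1: most records remain active.* Let $j\in Q$ not be framed. At any stage, at most $n$ records from $S$ and $n$ records from $Q$ give a nonzero value to $\phi(U_{b,j}/u)$. By (6),
$$z_{b,j}\le\frac15+\frac1{20}<\frac13 .$$
Thus $j\in A_s(z_b)$ for all $b$ and $s$. By (E1), all these sets have at least $8n$ elements.

*Step 2: the total correlation is large.* For a reporter and its cell $c$, (6) reads $|y_{b,s}-\gamma_s(z_b)Y_c|\le1/20$. Hence
$$w_c\theta_c\ge\gamma_s(z_b)^2\,Y_c\theta_c-1/20 .$$
By Step 1, (E2), (5) and $M\le P/20$,
$$
\sum_{c\in H}w_c\theta_c\ge B\Big(\frac P5-M\Big)-\frac T{20}\ge\frac T{10}.
$$
Then (E3) gives
$$
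\sum_{j\in S}W_j\ge\frac T5-18\,n^{3/2}\sqrt T. \tag{7}
$$

*Step 3: the total correlation is small.* Fix $j\in S$. Since $U_{1,j}=0$, (6) gives $z_{1,j}\le1/20$. In particular, $z_{b_j,j}<2/3$.

After stage $b_j$, the index $j$ belongs to none of the selected sets, so those stages contribute nothing to $W_j$. Stage $b_j$ contributes at most $2P$. Every hidden cell has exactly one owner in $Q$, so the earlier stages contribute exactly $9n\bar U_j$. Therefore
$$W_j\le2P+9n\bar U_j .$$

By (6), the average of $\phi(U_{b_j,j}(x;\xi^q)/u)$ over all $10n$ records is less than $2/3+1/20<0.72$. Fewer than $7.2n$ records can therefore have $U_{b_j,j}(x;\xi^q)\ge2u$. At least a fifth of the $9n$ records in $Q$ have a smaller value. It follows that
$$V_j\ge\tfrac15(\bar U_j-2u)_+^2,\qquad\text{so}\qquad\bar U_j\le2u+\sqrt{5V_j}.$$
By (E4), $\sum_{j\in S}\bar U_j\le7nu$. Consequently
$$
\sum_{j\in S}W_j\le2Pn+63n^2u=\frac T{10}+2100\,n^{3/2}\sqrt T. \tag{8}
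$$

Together, (7) and (8) give $\sqrt T\le21180\,n^{3/2}$. But $T=2\cdot10^9n^3$, so $\sqrt T>44000\,n^{3/2}$. This is a contradiction. $\Box$

We now specify the law of $\xi$. Given a table and $\pi\in(0,1]$, let $\xi$ be a uniformly chosen record with probability $\pi$, and let $\xi=0$ otherwise. Then
$$
\mathbb E[h_i(x;\xi)/\pi]=\bar h_i(x),\qquad\mathbb E[(h_i(x;\xi)/\pi)^2]\le1/\pi. \tag{9}
$$

**Proposition 2.** For every scheme that uses at most $n/(2\pi)$ samples, there is a table on which its output satisfies (6) with probability at most $0.54$.

**Proof.** Draw the table at random. By Markov's inequality, the probability that more than $n$ of the samples are records is at most $1/2$.

Condition on which samples are records and on their indices. These choices are independent of the table. If there are at most $n$ indices, enlarge their set to a set $S$ of size $n$. The output is then $\mathcal F$-measurable, and Lemmas 2 and 3 bound its success probability by $0.04$.

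The success probability averaged over tables is thus at most $0.54$, so the same bound holds for some table. $\Box$

**Remark 1.** Proposition 2 can also be read as a lower bound for adaptive statistical queries in the shared-prior model of [14], with a public and smooth analyst. We do not claim that the exponent is best possible in that model, where discontinuous analysts are allowed.

## IV. Lower Bounds on the Sample Complexity

### A. Contractive games

The functions $h_i$ have polynomially large derivatives. We spread this gain over short chains of players, so that no player is strongly influenced.

**Theorem 2 (Lower bound).** Fix $a\in(0,1)$ and $g\in(1,2]$. There is a constant $c=c(a,g)>0$ with the following property. Let $N\ge2$, $\chi\ge0$ and $0<\epsilon\le(g-1)\nu/(20g)$. Then there is a family of acyclic $N$-player games, differing only in the law of $\xi$, such that:

(i) strategies are scalar, and every sampled cost is $C^\infty$ in the profile and quadratic in the player's own strategy;

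(ii) Assumptions 1 and 2 hold with $\ell=1$, $D=N^2\epsilon$, and a common pair $(\Gamma,v)$ for which $\rho(\Gamma)=0$ and $\|\Gamma\|_\infty\le g$;

(iii) every scheme that succeeds on the whole family uses at least
$$
c\left(1+\min\left\{\frac{\chi}{\ln N},\ \Big(\frac N{\ln N}\Big)^{1/3}\right\}\right)\frac{\nu^2}{\epsilon^2}
$$
samples.

**Proof.** Let
$$n=\big\lfloor c_0\min\{\chi/\ln N,\ (N/\ln N)^{1/3}\}\big\rfloor,$$
where $c_0\in(0,1)$ is small in terms of $a$ and $g$. Suppose first that $n\ge1$. Set
$$\alpha=\frac{20g\epsilon}{g-1},\qquad\pi=\frac{\alpha^2}{\nu^2}\le1,$$
and let $R$ be the least integer with $g^R\ge N_0L$. Then $R+1=O(\ln N)$.

*The game.* Replace each player $i$ of Section III by players $(i,0),\dots,(i,R)$. Player $(i,r)$ has strategy set $[-\alpha g^r,\alpha g^r]$. Put $\bar x_i=x_{i,R}/(\alpha g^R)\in[-1,1]$ and define
$$
\psi_{i,0}=\tfrac12x_{i,0}^2-\frac\alpha\pi\,x_{i,0}\,h_i(\bar x;\xi),\qquad
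\psi_{i,r}=\tfrac12x_{i,r}^2-g\,x_{i,r}x_{i,r-1}\quad(r\ge1).
$$
By (9), the best responses are $\alpha\bar h_i(\bar x)$ and $gx_{i,r-1}$, both of which are feasible. The gradient noise has variance at most $\alpha^2/\pi=\nu^2$.

*The assumptions.* Player $(i,0)$ depends on at most $N_0$ rivals, each with coefficient at most $L/g^R\le1/N_0$. Every other player depends on one rival with coefficient $g$. This defines a matrix $\Gamma$ that does not depend on the table and has $\|\Gamma\|_\infty\le g$.

Give $(i,r)$ the level $(R+1)\,\mathrm{level}(i)+r$. Every dependence is on a lower level, so $\rho(\Gamma)=0$. The weights $v=(g/a)^{\mathrm{level}}$ satisfy $\Gamma v\le av$.

With constants depending on $a$ and $g$:

- the number of players is $N_0(R+1)=O(n^3\ln N)$;
- the logarithm of the largest weight is at most $2B(R+1)\ln(g/a)=O(n\ln N)$;
- the diameters are at most $2\alpha gN_0L=O(n^5\epsilon)$.

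For small $c_0$, these are at most $N$, $\chi$ and $N^2\epsilon$, respectively. Add isolated players to reach exactly $N$.

*The reduction.* At an $\epsilon$-equilibrium, telescoping along each chain gives
$$
|\bar x_i-\bar h_i(\bar x)|\le\frac\epsilon\alpha\sum_{r=0}^Rg^{-r}\le\frac1{20}.
$$
So $\bar x$ satisfies (6). By Proposition 2, more than $n\nu^2/(2\alpha^2)$ samples are necessary. This proves (iii) when $n\ge1$.

If $n=0$, a bound of order $\nu^2/\epsilon^2$ suffices. Use one nontrivial player, with cost $x^2/2-x\xi$ on $[-2\epsilon,2\epsilon]$. Let $\pi=4\epsilon^2/\nu^2$. For an unknown sign $\sigma$, let $\xi=2\sigma\epsilon/\pi$ with probability $\pi$, and $\xi=0$ otherwise.

The best response is $2\sigma\epsilon$, and no point is within $\epsilon$ of both possibilities. With at most $1/(10\pi)$ samples, all samples vanish with probability at least $0.9$. For one of the two signs, the success probability is therefore at most $0.6$. $\Box$

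**Corollary 1 (Optimality and threshold).** Fix $\ell$ and consider scalar strategies under Assumption 1, with $D\ge N^2\epsilon$.

(i) Fix $a$ in Assumption 2. If $\chi\le N^{1/3}$ and $\epsilon\le\nu/40$, the worst-case sample complexity is $\tilde\Theta((1+\chi)\nu^2/\epsilon^2)$.

(ii) Fix $\eta\in(0,1)$ and let $\epsilon\le\eta\nu/40$. If $\|\Gamma\|_\infty\le1-\eta$ or $\|\Gamma\|\le1-\eta$, then $\tilde O(\nu^2/\epsilon^2)$ samples suffice. For games with $\|\Gamma\|_\infty\le1+\eta$ and $\rho(\Gamma)=0$, the worst-case sample complexity is
$$\Omega\big((N/\ln N)^{1/3}\nu^2/\epsilon^2\big)\qquad\text{and}\qquad\tilde O\big(\sqrt N\,\nu^2/\epsilon^2\big).$$

**Proof.** Part (i) combines Theorem 1(i) with Theorem 2 for $g=2$.

For the first claim in (ii), take $a=1-\eta/2$ in (3). Either norm condition gives $v_i\le2\sqrt N/\eta$, so $\chi=O(\ln N)$ and Theorem 1(i) applies. The second claim follows from Theorem 2 with $g=1+\eta$ and $\chi=N$, together with Theorem 1(ii) for $a=1/2$. $\Box$

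### B. Strongly monotone games and finite games

Strong monotonicity, the other hypothesis used in [1], does not remove the difficulty if each player's accuracy is measured on its own scale.

**Corollary 2.** For all large $N$ and all $\vartheta\in(0,1/20]$, there is a family of smooth $N$-player games with scalar strategies and the following properties.

(i) The concatenated gradient map is $2/3$-strongly monotone and $4/3$-Lipschitz.

(ii) Player $i$ has a known variance bound $\nu_i^2$. These bounds span an exponentially large range.

(iii) Achieving $|x_i-\hat x_i(x)|\le\vartheta\nu_i$ for every $i$ requires $\Omega(N^{1/3}/\vartheta^2)$ samples.

**Proof.** Take the largest $n$ with $N_0\le N$ and pad with isolated players. Let $\pi=(20\vartheta)^2$ and $s_i=(3N_0L)^{-\mathrm{level}(i)}$. On $[-s_i,s_i]$, give player $i$ the cost
$$\tfrac12x_i^2-\frac{s_i}{\pi}\,x_i\,h_i(\bar x;\xi),\qquad\bar x_j=x_j/s_j .$$
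The Jacobian of the expected gradient map is $I-E$, where $|E_{ij}|\le1/(3N_0)$. Hence $\|E\|\le1/3$, which gives (i).

By (9), we may take $\nu_i=s_i/\sqrt\pi$. Then $\vartheta\nu_i=s_i/20$, so the requirement in (iii) is (6) for $\bar x$. Apply Proposition 2. $\Box$

Smoothness also lets the construction survive randomization by the players.

**Corollary 3.** For all large $N$, there is a family of acyclic $N$-player games with two actions per player and sampled costs in $[-1,1]$ in which finding a mixed $10^{-5}$-Nash equilibrium requires $\Omega(N^{1/13})$ samples.

**Proof.** Take $\pi=1$ and $R=\lceil(100N_0L)^2\rceil=O(n^{10})$. Replace player $i$ by $R$ players with actions $\sigma_{i,r}\in\{-1,1\}$. Put
$$x_i(\sigma)=\frac1R\sum_r\sigma_{i,r},\qquad\tau_r=-1+\frac{2r-1}R,$$
and give player $(i,r)$ the cost $\frac12\sigma_{i,r}\big(\tau_r-h_i(x(\sigma);\xi)\big)$.

For a mixed profile, let $\bar x=\mathbb E\,x(\sigma)$ and $m_i=\mathbb E\,\bar h_i(x(\sigma))$. The regret of player $(i,r)$ is
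$$\tfrac12|m_i-\tau_r|\cdot\big|\mathbb E\sigma_{i,r}-\operatorname{sign}(m_i-\tau_r)\big|.$$
Suppose that all regrets are at most $\beta=10^{-5}$. The last factor is then at most $2\sqrt\beta$ whenever $|m_i-\tau_r|\ge\sqrt\beta$. The remaining indices $r$ form a fraction at most $\sqrt\beta+1/R$. Moreover, the average of $\operatorname{sign}(m_i-\tau_r)$ over $r$ is within $1/R$ of $m_i$. Hence
$$|\bar x_i-m_i|\le4\sqrt\beta+3/R .$$

By independence, each $x_j(\sigma)$ has variance at most $1/R$. Thus $|m_i-\bar h_i(\bar x)|\le N_0L/\sqrt R\le1/100$, and $\bar x$ satisfies (6). The game has $N_0R=O(n^{13})$ players, so padding and Proposition 2 give the claim. $\Box$

## V. Concluding Remarks

Contraction of the best-response map guarantees linear convergence, but it does not make the number of samples nearly independent of the number of players. For a fixed contraction factor, the governing quantity is $\chi$, the logarithm of the spread of the weights in the contracting norm. For scalar strategies and $\chi\le N^{1/3}$, under the conditions of Corollary 1, the sample complexity is $(1+\chi)\nu^2/\epsilon^2$ up to logarithms. In this range, drawing a fresh batch of constant size at each iteration is nearly optimal, however cleverly samples might be reused.

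Two questions are left open. First, without a restriction on $\chi$, we have only placed the exponent of $N$ for scalar strategies between $1/3$ and $1/2$. Second, the hard games use a random vector of exponential dimension, and for $\epsilon\ll\nu$ their gradient noise takes rare large values. We do not prove the same lower bound for low-dimensional or sub-Gaussian noise.
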